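# Description Logics with Multiple Abstractions: A Platonic Boundary of Decidability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the description logics with abstraction and refinement of Lutz and Schulze, every level has at most one immediately coarser level. With four such levels, reasoning is known to be undecidable. We ask how many are possible. Suppose that every level has at most $k$ immediately coarser levels and that statements use ensembles of at most $m\ge2$ objects. For concept abstraction, with or without concept refinement, and for base logics from $\mathcal{EL}$ to $\mathcal{ALCHI}$, we prove that satisfiability is decidable if and only if $1/k+1/m>1/2$. The decidable cases with $k,m\ge3$ thus correspond to the five Platonic solids, and the minimal undecidable cases to the three regular tessellations of the plane. Finite satisfiability has the same boundary. Over $\mathcal{ALCHI}$, each decidable case is ExpTime-complete, and $k=2$ with unbounded $m$ is 2ExpTime-complete. For satisfiability in arbitrary models, we also settle decidability for every other combination of the abstraction and refinement operators.

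## 1 Introduction

The same objects can often be grouped into larger wholes in several independent ways. A body divides into regions and also into organ systems, and a car divides into assemblies and also into circuits. The description logics (DLs) of Lutz and Schulze (2023) express such groupings by statements like

$$
\begin{aligned}
L_1{:}\,\mathsf{Headlight}\ &\ \underline{\mathsf{abstracts}}\ \ L{:}\,\mathsf{Bulb}(x)\wedge\mathsf{mountedIn}(x,y)\wedge\mathsf{Reflector}(y)\\
L_2{:}\,\mathsf{Circuit}\ &\ \underline{\mathsf{abstracts}}\ \ L{:}\,\mathsf{Bulb}(x)\wedge\mathsf{wiredTo}(x,y)\wedge\mathsf{Fuse}(y).
\end{aligned}
$$

Each match of a query on level $L$ becomes an *ensemble*, which is represented by one object on a coarser level. Their decidable logic $\mathcal{ALCHI}^{\mathsf{abs}}$ admits either statement, but not both, because levels must form a tree. They justify this restriction by proving undecidability for the *DAG semantics*, in which levels form a directed acyclic graph. That proof places four levels above $L$ and uses ensembles of four objects.

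The aim of this paper is to find out in how many ways a level can be abstracted before decidability is lost. We bound the number of immediately coarser levels by $k$ and the length of ensembles by $m\ge2$.

Our main result concerns concept abstraction (ca), with or without concept refinement (cr). Here satisfiability and finite satisfiability are decidable exactly when

$$\frac1k+\frac1m>\frac12 .$$

For $k,m\ge3$, this says that $k$ regular $m$-gons fit around a point with room to spare. Two abstractions per level are possible even with no bound on $m$. No bound on the total number of levels is needed in any of these cases. Figure 1 gives the complexities.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | fixed $m\ge6$ | $m$ unbounded |
|---|---|---|---|---|---|---|
| $k\le2$ | E | E | E | E | E | 2E |
| $k=3$ | E | E (tetrahedron) | E (cube) | E (dodecahedron) | U | U |
| $k=4$ | E | E (octahedron) | U | U | U | U |
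| $k=5$ | E | E (icosahedron) | U | U | U | U |
| $k\ge6$ or unbounded | E | U | U | U | U | U |

*Figure 1: Satisfiability and finite satisfiability in $\mathcal{ALCHI}^{\mathsf{abs}}[\mathrm{cr,ca}]$. E means ExpTime-complete, 2E means 2ExpTime-complete, and U means undecidable.*

For undecidability, we enforce the hexagonal, square and triangular tessellations, using only $\mathcal{EL}$ and concept abstraction. For decidability, it is not enough that these tessellations are unavailable. Ensembles may overlap in irregular, non-planar ways, and arbitrary role edges may run between them. We show that every overlap pattern on the decidable side collapses, in a constant number of rounds, to pieces of radius at most three. This lets us describe ensembles by words of constant length in a free group, and then reduce to the classical DL $\mathcal{ALCIF}$.

Role statements behave differently. With role abstraction (ra), or with concept abstraction and role refinement (rr), already $k=m=2$ is undecidable. With refinement statements alone, satisfiability is always decidable. This classifies all sixteen combinations of the four operators. In particular, it answers two questions of Lutz and Schulze (2023): under the DAG semantics, $\mathcal{ALC}^{\mathsf{abs}}[\mathrm{cr}]$ is decidable and $\mathcal{EL}^{\mathsf{abs}}[\mathrm{cr,ca}]$ is not. The longer proofs are given in the appendix.

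**Related Work.** The closest work is that of Lutz and Schulze (2023), who later also studied abstraction DLs based on $\mathcal{EL}$ (Lutz and Schulze 2024). We take two devices from their first paper: identifying objects by forcing ensembles to overlap, and distributing the cells of a periodically labeled grid over several levels. We know of no earlier decidability result for abstraction statements under the DAG semantics.

Two-variable logic is decidable with two equivalence relations and undecidable with three (Kieroński and Otto 2012). It is also undecidable with two independent families of nested equivalence relations (Fiuk, Kieroński, and Michielini 2025). The first result resembles the last column of Figure 1, but it does not cover our queries, which may have many variables.

Several of our tools are standard. The addressings of Section 4 are voltage assignments (Gross and Tucker 1987). Collapsing triangles in parallel rounds appears in the study of random complexes (Cohen, Farber, and Kappeler 2010). Lemma 5 is an elementary discrete analogue of Myers' theorem, in the tradition of Stone (1976). We also roll up tree-shaped queries into concepts (Horrocks and Tessaris 2000) and remove short cycles from finite models (Pratt-Hartmann 2009).

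## 2 Preliminaries

**Base DLs.** We use standard notation (Baader et al. 2017). A *role* is a role name $r$ or an inverse $r^-$. An $\mathcal{ALCHI}$-ontology consists of role inclusions (RIs) and concept inclusions (CIs), with concepts built using $\top,\bot,\neg,\sqcap,\sqcup,\exists R,\forall R$. The DL $\mathcal{ALCI}$ omits RIs, $\mathcal{ALC}$ also omits inverses, and $\mathcal{EL}$ keeps only $\top,\sqcap,\exists r$. We call these four logics the *base DLs*. The size of an ontology $\mathcal O$ is $\|\mathcal O\|$.

The DL $\mathcal{ALCIF}$ extends $\mathcal{ALCI}$ by assertions that a role is functional. Concept satisfiability w.r.t. $\mathcal{ALCIF}$-ontologies is in ExpTime, both in arbitrary models (Tobies 2001) and in finite models (Lutz, Sattler, and Tendera 2005).

**Conjunctive Queries.** A *conjunctive query (CQ)* $q(\bar x)$ is a conjunction of atoms $C(x)$ and $r(x,y)$. The tuple $\bar x$ lists all its variables once, so there are no quantified variables. The set $q(\mathcal I)$ of *answers* consists of the tuples that satisfy $q$ in $\mathcal I$. A CQ is *connected* if its role atoms form a connected undirected graph on its variables.

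**Abstraction and Refinement.** The following definitions are due to Lutz and Schulze (2023). An *A-interpretation* $\mathcal I$ consists of

- a set of *levels* with an acyclic relation $\prec$, where $L\prec L'$ means that $L'$ is immediately coarser than $L$;
- an interpretation $\mathcal I_L$ for each level $L$, with pairwise disjoint non-empty domains;
- a partial function $\rho$ that assigns, to an object $e$ on a level $L'$ and a level $L\prec L'$, a non-empty tuple $\rho_L(e)$ over $\Delta^{\mathcal I_L}$, called an *ensemble*.

We call $e$ an *owner* of every object in $\rho_L(e)$. It is required that

$(*)$ every object has at most one owner on each level.

This is the *DAG semantics*. As in Section 6.3 of their paper, ensembles with owners on different levels may overlap. The *tree semantics* also requires the levels to form a tree with the coarsest level at the root. We use the DAG semantics unless we say otherwise.

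An ontology is a finite set of inclusions $C\sqsubseteq_LD$ and $R\sqsubseteq_LS$, which must hold in $\mathcal I_L$, and of statements of four further kinds. Each of these requires $L\prec L'$ and the condition shown.

| | Statement | Condition |
|---|---|---|
| cr | $L{:}q(\bar x)\ \underline{\mathsf{refines}}\ L'{:}C$ | $\rho_L(e)$ is defined and in $q(\mathcal I_L)$ for all $e\in C^{\mathcal I_{L'}}$ |
| ca | $L'{:}C\ \underline{\mathsf{abstracts}}\ L{:}q(\bar x)$ | every answer in $q(\mathcal I_L)$ equals $\rho_L(e)$ for some $e\in C^{\mathcal I_{L'}}$ |
| rr | $L{:}q(\bar x,\bar y)\ \underline{\mathsf{refines}}\ L'{:}q_R(x,y)$ | $(\rho_L(e),\rho_L(e'))$ is defined and in $q(\mathcal I_L)$ for all $(e,e')\in q_R(\mathcal I_{L'})$ |
| ra | $L'{:}R\ \underline{\mathsf{abstracts}}\ L{:}q(\bar x,\bar y)$ | every answer $(\bar d,\bar d')\in q(\mathcal I_L)$ equals $(\rho_L(e),\rho_L(e'))$ for some $(e,e')\in R^{\mathcal I_{L'}}$ |

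Here $q_R$ has the form $C(x)\wedge R(x,y)\wedge D(y)$, and CQs in abstractions must be connected. For a base DL $\mathcal L$ and $X\subseteq\{\mathrm{cr,ca,rr,ra}\}$, the logic $\mathcal L^{\mathsf{abs}}[X]$ admits the kinds in $X$. We omit $[X]$ when all four are admitted.

A concept $C$ is *$L$-satisfiable* w.r.t. $\mathcal O$ if $C^{\mathcal I_L}\neq\emptyset$ in some model $\mathcal I$ of $\mathcal O$. It is *finitely* $L$-satisfiable if there is such a model with finitely many objects. Under the tree semantics, satisfiability in $\mathcal{ALCHI}^{\mathsf{abs}}$ is in 2ExpTime (Lutz and Schulze 2023, Theorem 2).

## 3 Valence and Width

Write $L\prec_{\mathcal O}L'$ if a statement of $\mathcal O$ requires $L\prec L'$. We assume that $\prec_{\mathcal O}$ is acyclic, since otherwise there is no model.

The *valence* $k_L$ of a level $L$ is the number of levels $L'$ with $L\prec_{\mathcal O}L'$. Its *width* $m_L$ is the greatest length of a tuple $\bar x$ or $\bar y$ in a statement whose finer level is $L$, or $0$ if there is none. A *$(k,m)$-ontology* has $k_L\le k$ and $m_L\le m$ for all $L$. The value $\infty$ means that there is no bound.

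A model remains a model if we delete all levels not in $\mathcal O$, restrict $\prec$ and $\rho$ to $\prec_{\mathcal O}$, and delete all values $\rho_L(e)$ longer than $m_L$. We consider only such models.

**Example 1.** The following $(2,2)$-ontology shows that finite satisfiability is a separate problem:

$$
\begin{gathered}
S\sqsubseteq_LA\sqcap\forall s^-.\bot\qquad A\sqsubseteq_L\exists r.\exists s.A\\
L_1{:}\top\ \underline{\mathsf{abstracts}}\ L{:}r(x,y)\qquad L_2{:}\top\ \underline{\mathsf{abstracts}}\ L{:}s(x,y).
\end{gathered}
$$

By $(*)$, both $r$ and $s$ are injective partial functions. Following $r$ and then $s$ thus maps $A$ injectively into $A\sqcap\neg S$. The concept $S$ is satisfiable on an infinite alternating path, but in no finite model.

Call a pair $(k,m)$ *spherical* if $\min(k,m)\le2$, or if $\min(k,m)=3$ and $\max(k,m)\le5$. For positive integers, this is equivalent to $1/k+1/m>1/2$. Every other pair is componentwise at least one of $(3,6)$, $(4,4)$ and $(6,3)$. An ontology is *spherical* if every $(k_L,m_L)$ is.

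**Theorem 1.** *Let $\mathcal L$ be a base DL, $X\subseteq\{\mathrm{cr,ca,rr,ra}\}$, $1\le k\le\infty$ and $2\le m\le\infty$. Satisfiability w.r.t. $(k,m)$-ontologies in $\mathcal L^{\mathsf{abs}}[X]$ is decidable if and only if*

1. *$k=1$, or*
2. *$X\subseteq\{\mathrm{cr,ca}\}$ and $(k,m)$ is spherical, or*
3. *$X\subseteq\{\mathrm{cr,rr}\}$.*

In Case 1 the levels form a forest, and the result of Lutz and Schulze applies to each tree separately. Cases 2 and 3 follow from Theorems 2 and 3 below.

If no case applies, then $k\ge2$ and $X$ contains ca or ra. Either $X$ contains ra, or it contains ca and rr, or $\mathrm{ca}\in X\subseteq\{\mathrm{cr,ca}\}$ and $(k,m)$ is not spherical. Theorem 4 covers all three possibilities.

## 4 Upper Bounds

### 4.1 Spherical Ontologies in $\mathcal{ALCHI}^{\mathsf{abs}}[\mathrm{cr,ca}]$

**Theorem 2.** *Satisfiability and finite satisfiability w.r.t. spherical $\mathcal{ALCHI}^{\mathsf{abs}}[\mathrm{cr,ca}]$-ontologies are 2ExpTime-complete. For every fixed bound on the width, both are ExpTime-complete.*

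The lower bounds hold already for valence one. ExpTime-hardness comes from $\mathcal{ALC}$, which has the finite model property. For 2ExpTime-hardness, Lutz and Schulze (2023, Section 5.1) reduce CQ non-entailment in $\mathcal{ALCI}$ by adding one statement $L'{:}\bot\ \underline{\mathsf{abstracts}}\ L{:}q$. The same reduction works in the finite, because finite and unrestricted CQ entailment coincide for guarded sentences (Bárány, Gottlob, and Otto 2014).

For the upper bounds, we first describe how ensembles can overlap. Let $\mathbb F(\Pi)$ be the free group on a finite set $\Pi$. We identify its elements with reduced words and write $W_j$ for the set of those of length at most $j$.

An *addressing* of a graph over $\Pi$ with *stretch* $t$ consists of a right action of $\mathbb F(\Pi)$ on the vertices and a word $\alpha(u,v)\in W_t$ for every ordered pair of adjacent vertices, such that

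- **(A1)** $u\cdot\alpha(u,v)=v$ and $\alpha(v,u)=\alpha(u,v)^{-1}$;
- **(A2)** $\alpha(u_1,u_2)\,\alpha(u_2,u_3)\,\alpha(u_3,u_4)\,\alpha(u_4,u_1)=1$ for every cycle $u_1u_2u_3u_4$.

We will apply this to the graph that links objects to their owners. A cycle of length four then consists of two objects with two common owners. Condition (A2) ensures that such cycles survive when the action is unraveled into a tree.

**Lemma 1.** *There is an absolute constant $t$ with the following property. Let $(k,m)$ be a spherical pair of non-negative integers. Every finite or infinite bipartite graph with degrees at most $k$ on one side and at most $m$ on the other has an addressing with stretch $t$ over $5\max(k,m)$ generators.*

This is the only place where sphericity is used.

Now let a spherical ontology $\mathcal O$, a concept name $A_0$ and a level $L_0$ of $\mathcal O$ be given. By introducing names for subconcepts, we may assume that

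- all concepts in abstractions and refinements are concept names, and
- both sides of every CI are Boolean combinations of concept names and concepts $\exists R.B$ with $B$ a concept name.

Let $\sqsubseteq_L^*$ be the closure of the RIs of level $L$ under reflexivity, transitivity and inversion of both sides. Take pairwise disjoint sets $\Pi_L$ of $5\max(k_L,m_L)$ fresh role names, and let $\Pi$ be their union. For a word $w$ over $\Pi$, let $\langle w\rangle C$ be the chain of existential restrictions along $w$ that ends in $C$. For example, $\langle p_1p_2^{-1}\rangle C=\exists p_1.\exists p_2^-.C$, and $\langle1\rangle C=C$.

We construct an $\mathcal{ALCIF}$-ontology $\mathcal O^\dagger$ that represents all levels in one interpretation. It uses the symbols of $\mathcal O$, the role names in $\Pi$, a role name $\mathsf{any}$, and the following concept names.

| Concept name | Range of the index | Intended meaning at $d$ |
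|---|---|---|
| $\mathsf{Lev}_L$ | | $d$ is on level $L$ |
| $\mathsf{Ens}_{L,\bar w}$ | $\bar w\in W_t^n$, $1\le n\le m_L$ | $\rho_L(d)=(d\cdot w_1,\dots,d\cdot w_n)$ |
| $\mathsf{Own}_{L,w}$ | $w\in W_t$ | $d\cdot w$ is an owner of $d$ on level $L$ |
| $\mathsf{Edge}_{R,w}$ | $w\in W_{2t}$ | $(d,d\cdot w)$ is an $R$-edge inside an ensemble |

The roles of $\mathcal O$ themselves represent only edges that lie inside no ensemble. The ontology $\mathcal O^\dagger$ has seven parts.

**1. Action.** For all $p\in\Pi$, the roles $p$ and $p^-$ are functional, and $\top\sqsubseteq\exists p.\top\sqcap\exists p^-.\top$. Hence $\mathbb F(\Pi)$ acts on every model, and $\langle w\rangle C$ holds at $d$ iff $C$ holds at $d\cdot w$.

**2. Levels.** The concepts $\mathsf{Lev}_L$ partition the domain. Moreover, $\top\sqsubseteq\exists\mathsf{any}.\mathsf{Lev}_L$ and $\mathsf{Lev}_L\sqsubseteq\forall R.\mathsf{Lev}_L$, where $R$ ranges over the role names of $\mathcal O$ and their inverses.

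**3. Edges.** Whenever $R\sqsubseteq_L^*S$,

$$\mathsf{Lev}_L\sqcap\mathsf{Edge}_{R,w}\sqsubseteq\mathsf{Edge}_{S,w}\sqcap\langle w\rangle(\mathsf{Lev}_L\sqcap\mathsf{Edge}_{R^-,w^{-1}}).$$

**4. Ensembles.** For each fixed $L$, the concepts $\mathsf{Ens}_{L,\bar w}$ are pairwise disjoint, and so are the concepts $\mathsf{Own}_{L,w}$. For $L\prec_{\mathcal O}L'$ and every position $i$ of $\bar w$,

$$\mathsf{Lev}_{L'}\sqcap\mathsf{Ens}_{L,\bar w}\sqsubseteq\langle w_i\rangle(\mathsf{Lev}_L\sqcap\mathsf{Own}_{L',w_i^{-1}}).$$

**5. Inclusions.** For every $C\sqsubseteq_LD$ in $\mathcal O$, include $\mathsf{Lev}_L\sqcap C^L\sqsubseteq D^L$, where $\cdot^L$ replaces each $\exists R.B$ by

$$\bigsqcup_{w\in W_{2t}}(\mathsf{Edge}_{R,w}\sqcap\langle w\rangle B)\ \sqcup\bigsqcup_{S\sqsubseteq_L^*R}\exists S.B.$$

**6. Refinements.** For every statement $L{:}q(x_1,\dots,x_n)\ \underline{\mathsf{refines}}\ L'{:}A$, include

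$$\mathsf{Lev}_{L'}\sqcap A\sqsubseteq\bigsqcup_{\bar w\in W_t^n}(\mathsf{Ens}_{L,\bar w}\sqcap q[\bar w]).$$

Here $q[\bar w]$ is the conjunction of $\langle w_i\rangle B$ for all atoms $B(x_i)$ of $q$ and of $\langle w_i\rangle\mathsf{Edge}_{r,w_i^{-1}w_j}$ for all atoms $r(x_i,x_j)$ of $q$.

**7. Abstractions.** Consider a statement $L'{:}A\ \underline{\mathsf{abstracts}}\ L{:}q(x_1,\dots,x_n)$. We list all ways in which $q$ can match in a tree-shaped part of a model.

Let $P$ be a finite tree whose edges are directed and labeled by elements of $\Pi$ or role names of $\mathcal O$. An edge that is traversed backwards spells the inverse of its label. Let $h$ map the variables of $q$ to nodes of $P$. Then $(P,h)$ is a *placement* if, for every atom $r(x,y)$ of $q$, the path from $h(x)$ to $h(y)$

- (i) spells a reduced word $w\in W_{2t}$, or
- (ii) is a single edge that spells a role $S\sqsubseteq_L^*r$,

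and every edge of $P$ lies on one of these paths.

Decorate $h(x)$ with $\mathsf{Edge}_{r,w}$ for every atom of type (i), and with $B$ for every atom $B(x)$. Roll up the decorated tree from the root $h(x_1)$ into a concept $C_{P,h}$. This concept holds at $d$ iff the decorated tree has a homomorphism that maps $h(x_1)$ to $d$.

If some atom has type (ii), include $\mathsf{Lev}_L\sqcap C_{P,h}\sqsubseteq\bot$. Otherwise, let $z_i\in\mathbb F(\Pi)$ be the element spelled by the path from $h(x_1)$ to $h(x_i)$, and include

$$\mathsf{Lev}_L\sqcap C_{P,h}\sqsubseteq\bigsqcup_{\substack{\bar w\in W_t^n\\ w_i=w_1z_i\text{ for all }i}}\langle w_1^{-1}\rangle(\mathsf{Lev}_{L'}\sqcap A\sqcap\mathsf{Ens}_{L,\bar w}).$$

**Lemma 2.** *$A_0$ is $L_0$-satisfiable w.r.t. $\mathcal O$ iff $A_0\sqcap\mathsf{Lev}_{L_0}$ is satisfiable w.r.t. $\mathcal O^\dagger$. The same holds for finite satisfiability.*

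Let $m\ge1$ bound the widths in $\mathcal O$, with $m\le\|\mathcal O\|$. Since $t$ is constant, $W_{2t}$ has polynomial size. Since $q$ is connected, the paths for a spanning tree of $q$ already cover a placement, which thus has at most $2tm$ edges. So $\mathcal O^\dagger$ can be computed in time $\|\mathcal O\|^{O(m)}$. The ExpTime bounds for $\mathcal{ALCIF}$ now give Theorem 2.

### 4.2 Refinement Only: $\mathcal{ALCHI}^{\mathsf{abs}}[\mathrm{cr,rr}]$

**Theorem 3.** *Satisfiability in $\mathcal{ALCHI}^{\mathsf{abs}}[\mathrm{cr,rr}]$ is decidable.*

*Proof.* We unfold the levels of $\mathcal O$ into a forest. The new ontology $\mathcal O'$ has one level for each descending $\prec_{\mathcal O}$-path $\pi$ that starts at a maximal level. If $\pi$ ends in $L'$, it receives the inclusions of $L'$. Every refinement from $L'$ into a level $L$ is copied as a refinement from $\pi$ into $\pi L$.

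A model of $\mathcal O$ yields a model of $\mathcal O'$ by copying levels. Conversely, take a model of $\mathcal O'$. Let $\mathcal I_L$ be the disjoint union of the levels whose path ends in $L$, and put $\rho_L(e)=\rho_{\pi L}(e)$ for $e$ on level $\pi$. Disjoint unions preserve inclusions. The premise of a refinement is connected, so each of its matches lies in one summand, where the refinement holds. Every object still has at most one owner.

Thus $C$ is $L$-satisfiable w.r.t. $\mathcal O$ iff it is $\pi$-satisfiable w.r.t. $\mathcal O'$ for some $\pi$ ending in $L$. This is decidable because all valences in $\mathcal O'$ are at most one. ∎

## 5 Undecidability

**Theorem 4.** *Satisfiability and finite satisfiability are undecidable w.r.t.*

1. *$(k,m)$-ontologies in $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ca}]$, for each $(k,m)\in\{(3,6),(4,4),(6,3)\}$;*
2. *$(2,2)$-ontologies in $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ra}]$;*
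3. *$(2,2)$-ontologies in $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ca,rr}]$.*

### 5.1 Enforcing Tessellations

Let $\mathcal T$ be a regular tessellation of the plane with periodically colored faces. Choose a lattice $\Lambda=\mathbb Z\lambda_1\oplus\mathbb Z\lambda_2$ of color-preserving translations. By passing to a multiple, we ensure that distinct vertices at graph distance at most two never differ by an element of $\Lambda$. Symbols and statements indexed by vertices, edges or faces are identified modulo $\Lambda$, so there are finitely many of them.

We use a level $L$, a role name $r$, a concept name $\mathsf{Bad}$, and a concept name $P_v$ for each vertex $v$. All our ontologies contain

$$P_u\sqsubseteq_L\exists r.P_v\qquad\text{for all adjacent vertices }u,v.\tag{1}$$

A *copy* of a face $F$ maps every vertex $v$ of $F$ to an instance of $P_v$, with $r$-edges in both directions along every side. The *torus* $\mathcal T_n$ is the interpretation whose objects are the vertices modulo $n\Lambda$. In it, $r$ is adjacency, $P_v$ is $v+\Lambda$, and $\mathsf{Bad}$ is empty.

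An ontology *enforces* $\mathcal T$ if (E1)–(E3) hold on level $L$ of each of its models, and (E4) holds as well:

- **(E1)** for adjacent $u,v$, every instance of $P_u$ has exactly one $r$-successor in $P_v$;
- **(E2)** for every vertex $u$ of a face $F$ and every instance $d$ of $P_u$, some copy of $F$ maps $u$ to $d$;
- **(E3)** $\mathsf{Bad}$ is disjoint from all $P_u$;
- **(E4)** every torus $\mathcal T_n$ is level $L$ of a finite model.

**Lemma 3.** *If $\mathcal O$ enforces $\mathcal T$, then satisfiability and finite satisfiability are undecidable w.r.t. the extensions of $\mathcal O$ by $\mathcal{EL}$-CIs on level $L$.*

For two of the constructions we need the following CQs. Number the vertices of each face $F$ as $v_1,\dots,v_\ell$, invariantly under $\Lambda$. A *path query* of $F$ has the variables $x_1,\dots,x_\ell$ and the atoms $P_{v_i}(x_i)$. For all sides $\{v_i,v_j\}$ of $F$ but one, it also has exactly one of the atoms $r(x_i,x_j)$ and $r(x_j,x_i)$.

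### 5.2 Concept Abstraction: $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ca}]$

Let $\mathcal T$ be the tessellation by $m$-gons with $k$ faces at each vertex. We color the faces with $1,\dots,k$ so that every vertex lies on exactly one face of each color.

- Hexagons are indexed by a triangular lattice, in which $(i,j)$ has neighbors at offsets $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$. Color them by $i-j\bmod3$.
- Squares are colored by the parities of their two coordinates.
- The upward triangles form a triangular lattice in which two are neighbors iff they share a vertex. Color them like the hexagons, and use three further colors for the downward triangles.

The ontology $\mathcal O_{\mathrm{ca}}$ consists of (1), the statement

$$L_1{:}\top\ \underline{\mathsf{abstracts}}\ L{:}\mathsf{Bad}(x),\tag{2}$$

and $L_c{:}\top\ \underline{\mathsf{abstracts}}\ L{:}q$ for every path query $q$ of every face of color $c$. It is a $(k,m)$-ontology.

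### 5.3 Role Abstraction: $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ra}]$

Let $\mathcal T$ be the square tessellation, with its columns colored alternately $1$ and $2$. A horizontal edge has the color of its column. In each face, let $v_1v_2$ be the lower side and $v_3v_4$ the upper side, both from left to right.

The $(2,2)$-ontology $\mathcal O_{\mathrm{ra}}$ consists of (1) and the statements

$$
\begin{aligned}
&L_c{:}s\ \underline{\mathsf{abstracts}}\ L{:}q(x_1x_2,\,x_3x_4)&&\text{for every path query $q$ of a face of color $c$,}\\
&L_1{:}s\ \underline{\mathsf{abstracts}}\ L{:}\mathsf{Bad}(x)\wedge r(x,y)&&\text{with $\bar x=x$ and $\bar y=y$.}
\end{aligned}
$$

### 5.4 Role Refinement: $\mathcal{EL}^{\mathsf{abs}}[\mathrm{ca,rr}]$

We keep the tessellation and colors of Section 5.3. The ontology $\mathcal O_{\mathrm{rr}}$ contains (1), (2), and two more groups of statements.

The first group generates faces. Let $uv$ and $u'v'$ be the two horizontal sides of a face $F$ of color $c$. Each is written from left to right, and either may be the lower one. Let $q_F$ state that $(u,v,u',v')\mapsto(x_1,x_2,y_1,y_2)$ is a copy of $F$. Include

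$$
\begin{aligned}
&L_c{:}U_{uv}\ \underline{\mathsf{abstracts}}\ L{:}P_u(x_1)\wedge P_v(x_2)\wedge r(x_1,x_2)\\
&L_c{:}U_{uv}\ \underline{\mathsf{abstracts}}\ L{:}P_u(x_1)\wedge P_v(x_2)\wedge r(x_2,x_1)\\
&U_{uv}\sqsubseteq_{L_c}\exists s.U_{u'v'}\\
&L{:}q_F(x_1x_2,\,y_1y_2)\ \underline{\mathsf{refines}}\ L_c{:}U_{uv}(x)\wedge s(x,y)\wedge U_{u'v'}(y).
\end{aligned}
$$

The second group makes successors unique. Level $L$ already has valence two, so we copy its edges to finer levels and abstract them there. For every ordered pair $u,v$ of adjacent vertices, take new levels $M_{uv}$ and $N_{uv}$, and include

$$
\begin{aligned}
&M_{uv}{:}r(x,y)\ \underline{\mathsf{refines}}\ L{:}P_u(x)\wedge r(x,y)\wedge P_v(y)\\
&N_{uv}{:}\top\ \underline{\mathsf{abstracts}}\ M_{uv}{:}r(x,y).
\end{aligned}
$$

The levels $L$ and $M_{uv}$ have valence two and all others have valence zero, so this is a $(2,2)$-ontology.

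**Lemma 4.** *Each of $\mathcal O_{\mathrm{ca}}$, $\mathcal O_{\mathrm{ra}}$ and $\mathcal O_{\mathrm{rr}}$ enforces its tessellation.*

Lemmas 3 and 4 yield Theorem 4, and this completes the proof of Theorem 1.

## 6 Overlapping Ensembles

One may also want ensembles with owners on the *same* level to overlap, as when a wall belongs to two rooms. In the *$k$-overlap semantics*, we consider ontologies whose levels form a tree, and we replace $(*)$ by the condition that every object has at most $k$ owners.

**Theorem 5.** *Let $1\le k<\infty$ and $2\le m\le\infty$. Under the $k$-overlap semantics, satisfiability w.r.t. $\mathcal{ALCHI}^{\mathsf{abs}}[\mathrm{cr,ca}]$-ontologies of width at most $m$ is decidable iff $(k,m)$ is spherical. The same holds for finite satisfiability.*

*Proof.* If $(k,m)$ is spherical, use Section 4.1 with $k$ in place of $k_L$. In Part 4, replace the disjointness of the concepts $\mathsf{Own}_{L,w}$ by the requirement that no $k+1$ of them, for fixed $L$, share an instance. The proof of Lemma 2 is otherwise unchanged, since distinct owners of an object have distinct addresses and each owner is assigned only one.

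Otherwise, choose $(k_0,m_0)\le(k,m)$ among $(3,6),(4,4),(6,3)$, and modify its ontology $\mathcal O_{\mathrm{ca}}$ as follows.

- Replace (2) by $\mathsf{Bad}\sqsubseteq_L\bot$.
- Use a single coarser level $L'$ with pairwise disjoint concepts $U_1,\dots,U_k$, and replace each $L_c{:}\top$ by $L'{:}U_c$.
- For $k_0<c\le k$, add $L'{:}U_c\ \underline{\mathsf{abstracts}}\ L{:}\top(x)$.

By (1), every instance of a concept $P_v$ has an owner in each $U_c$. It therefore has exactly one in each. This replaces $(*)$ in the proof of Lemma 4. For (E4), take $L'$ to be the union of the former levels $L_c$, and give each object a private owner in $U_c$ for every $c>k_0$. The proof of Lemma 3 applies unchanged. ∎

## 7 Conclusion

For concept statements, levels need not form a tree. Every level may be abstracted in two ways, and in more ways precisely when the ensembles are too small to tessellate the plane. With role abstraction, or with concept abstraction and role refinement, valence one is optimal already for ensembles of length two.

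We have not optimized the constant in Lemma 1, and it is far too large for practical use. We have also not determined the exact complexity of the decidable cases over $\mathcal{EL}$, or treated role statements of width one. A finer question arises when each coarser level has its own bound on the length of ensembles. It would be interesting to know whether semiregular tessellations then mark the boundary.

## A Proofs for Section 4.1

### A.1 Addressings

A *triangle* is a three-element set, and its *edges* are its two-element subsets. For a set $K$ of triangles, let $G_K$ be the graph formed by their vertices and edges. An edge is *free in $K$* if it lies in exactly one triangle of $K$.

**Lemma 5.** *Suppose that every vertex lies in at most five triangles of $K$. Let $v_0$ be a vertex of $G_K$ such that no triangle containing a vertex at distance at most three from $v_0$ has a free edge. Then the whole component of $v_0$ in $G_K$ lies within distance three of $v_0$.*

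*Proof.* The *link* of a vertex $v$ is the graph on its neighbors with an edge $\{a,b\}$ for every $\{v,a,b\}\in K$. If $v$ is within distance three of $v_0$, then its link has at most five edges and minimum degree at least two. So it has at most five vertices, and it is a cycle if it has five. Any two distinct non-adjacent vertices of this link have a common neighbor in it, since otherwise there would be six vertices. In particular, the link is connected.

Let $S_j$ be the set of vertices at distance $j$ from $v_0$. Every $y\in S_2$ has two neighbors in $S_1$. Indeed, take one such neighbor $x$. In the link of $x$, the vertices $v_0$ and $y$ are non-adjacent, and their common neighbor $x'$ is a second one.

Suppose that $y$ also has a neighbor $z\in S_3$. In the link of $y$, the vertex $z$ has at least two neighbors $a,a'$, and neither is in $S_1$. This link thus contains the five vertices $x,x',z,a,a'$ and is a cycle. Hence $a,a'$ are the only neighbors of $z$ in it, and each is adjacent to $x$ or $x'$. It follows that $a,a'\in S_2$.

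The neighbors of $z$ in the link of $y$ are exactly the neighbors of $y$ in the link of $z$. So in the link of any $z\in S_3$, all neighbors of a vertex from $S_2$ are in $S_2$. This link is connected and meets $S_2$, and is therefore contained in $S_2$. Thus $S_4=\emptyset$. ∎

*Proof of Lemma 1.* Put $D=\max(k,m)$. Name the two sides $U$ and $V$ so that degrees are at most $D$ in $U$ and at most $\min(k,m)\le3$ in $V$.

Let $G$ be the graph on $U$ in which distinct vertices are adjacent if they have a common neighbor in $V$. Its degree is at most $2D$. Let $K$ be the set of neighborhoods of those vertices in $V$ that have degree three. Every vertex lies in at most $D$ triangles of $K$. By sphericity, $K=\emptyset$ or $D\le5$.

*Step 1: collapsing.* Put $K_0=K$ and $N=5556$. In round $i=0,\dots,N-1$, obtain $K_{i+1}$ by removing from $K_i$ all triangles that have an edge free in $K_i$. Each removed triangle *claims* one such edge.

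We show that every component of $G_{K_N}$ has radius at most three. Let $v_0$ be a vertex of $G_{K_N}$. Then $K\ne\emptyset$, so $D\le5$. The ball $Y$ of radius three around $v_0$ in $G$ has at most $1+10+100+1000$ vertices, and at most $5555$ triangles meet it. Hence there is a round $i<N$ in which no triangle meeting $Y$ is removed.

Lemma 5 therefore applies to $K_i$ and $v_0$. The component of $v_0$ in $G_{K_i}$ has radius at most three around $v_0$ and lies in $Y$. None of its triangles has a free edge, so none is ever removed. It is thus also the component of $v_0$ in $G_{K_N}$.

*Step 2: addresses in $G$.* We define an action on $U$ and words $\beta(u,u')$ for the edges of $G$ that satisfy (A1) and

$$\beta(u,u'')=\beta(u,u')\,\beta(u',u'')\qquad\text{for all }\{u,u',u''\}\in K.\tag{3}$$

Given (A1), it suffices to check (3) for one ordering of each triangle.

Greedily partition the edges of $G$ into $4D$ matchings. For each matching, take a generator that swaps matched vertices and fixes all others. In each component of $G_{K_N}$, choose a spanning tree of depth at most three. Note that no edge of $G_{K_N}$ is claimed.

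We assign words in three stages. Each edge is treated in one direction, and the opposite direction receives the inverse word.

1. Every edge of a chosen tree, and every unclaimed edge outside $G_{K_N}$, receives the generator of its matching.
2. Every other edge of $G_{K_N}$ receives the product along the tree path between its endpoints. These words have length at most six. They satisfy (3) on $K_N$, because the product along a closed walk in a tree is trivial.
3. For $i=N-1,\dots,0$, every edge $\{u,u''\}$ claimed in round $i$ by a triangle $\{u,u',u''\}$ receives the word prescribed by (3).

Stage 3 is well defined. An edge claimed in round $j$ lies in only one triangle of $K_j$, namely the one that claims it. So no edge is claimed twice. Also, the other two edges of a triangle removed in round $i$ were not claimed in any round $j\le i$, and they already have words.

Thus (A1) and (3) hold. Each round at most doubles the maximum length, so all words have length at most $6\cdot2^N$. Put $\beta(u,u)=1$.

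*Step 3: addresses in the bipartite graph.* Let the generators of Step 2 fix $V$ pointwise. For every non-isolated $v\in V$, choose a neighbor $a_v$. The edges $\{a_v,v\}$ form disjoint stars of degree at most $D$, and so split into $D$ matchings. These give $D$ more generators. Let $p_v$ be the generator of the matching that contains $\{a_v,v\}$.

For every neighbor $u$ of $v$, put

$$\alpha(u,v)=\beta(u,a_v)\,p_v,\qquad\alpha(v,u)=\alpha(u,v)^{-1}.$$

Then (A1) holds. For neighbors $u,u'$ of $v$, we get

$$\alpha(u,v)\,\alpha(v,u')=\beta(u,a_v)\,\beta(a_v,u')=\beta(u,u').$$

The last equality is (3) if $u,a_v,u'$ are distinct, and is immediate otherwise. The result does not depend on $v$, which proves (A2). We may take $t=6\cdot2^N+1$. ∎

### A.2 Soundness

We prove the "if" directions of Lemma 2. Let $\mathcal J$ be a model of $\mathcal O^\dagger$ with an instance of $A_0\sqcap\mathsf{Lev}_{L_0}$. View $\mathcal J$ as a multigraph with one directed, labeled edge for every pair in every role name of $\mathcal O^\dagger$. Cycles may ignore directions, and loops and pairs of parallel edges count as cycles.

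*Removing short cycles.* Put $g=2t\|\mathcal O\|$. Take a group $\Gamma$ with a generator $\gamma_a$ for every edge $a$, in which no non-empty reduced word of length at most $g$ is trivial. The free group is one choice. If $\mathcal J$ is finite, then $\Gamma$ can be chosen finite, since free groups are residually finite.

Form an interpretation on $\Delta^{\mathcal J}\times\Gamma$. Concept names are inherited from the first component. An edge $a$ from $d$ to $d'$ gives an edge with the same label from $(d,\gamma)$ to $(d',\gamma\gamma_a)$, for every $\gamma$.

For every role, the projection to $\mathcal J$ is bijective on the successors of each object. So the new interpretation is again a model of $\mathcal O^\dagger$. A cycle of length at most $g$ would give a non-empty reduced word of that length that is trivial in $\Gamma$. We may thus assume that $\mathcal J$ has no such cycle, while preserving finiteness.

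*Decoding.* Let the domain of $\mathcal I_L$ be $\mathsf{Lev}_L^{\mathcal J}$, with concept names inherited from $\mathcal J$. For $d$ on level $L$ and a role name $R$ of $\mathcal O$, put $(d,d')\in R^{\mathcal I_L}$ iff

- (i) $d\in\mathsf{Edge}_{R,w}^{\mathcal J}$ and $d'=d\cdot w$ for some $w\in W_{2t}$, or
- (ii) $(d,d')\in S^{\mathcal J}$ for some $S\sqsubseteq_L^*R$.

By Parts 2 and 3, the domains are non-empty and disjoint, $d'$ is on level $L$, and the same description holds for inverse roles. All RIs hold by Part 3 and transitivity of $\sqsubseteq_L^*$. The translation in Part 5 expresses exactly $\exists R.B$ in $\mathcal I_L$, so all CIs hold.

For $L\prec_{\mathcal O}L'$ and $e\in(\mathsf{Lev}_{L'}\sqcap\mathsf{Ens}_{L,\bar w})^{\mathcal J}$, put $\rho_L(e)=(e\cdot w_1,\dots,e\cdot w_n)$. By Part 4, this is a well-defined tuple on level $L$. Every owner of an object $d$ on level $L'$ has the form $d\cdot w$ with $d\in\mathsf{Own}_{L',w}^{\mathcal J}$. There is at most one such $w$, so $(*)$ holds. Part 6 gives the concept refinements.

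*Abstractions.* Consider $L'{:}A\ \underline{\mathsf{abstracts}}\ L{:}q$ and an answer $\bar d\in q(\mathcal I_L)$. For each atom $r(x_i,x_j)$, choose a walk from $d_i$ to $d_j$ in $\mathcal J$ that witnesses (i) or (ii). These walks do not backtrack, since the words are reduced.

Let $P$ be the union of the walks and the node $d_1$. It is connected because $q$ is, and it has at most $g$ edges. So $P$ is a tree, and the walks are the paths between their endpoints. With $h(x_i)=d_i$, we obtain a placement $(P,h)$ such that $d_1\in(\mathsf{Lev}_L\sqcap C_{P,h})^{\mathcal J}$.

By Part 7, no atom has type (ii), and so $d_i=d_1\cdot z_i$ for all $i$. Part 7 also provides a tuple $\bar w$ with $w_i=w_1z_i$ such that $e=d_1\cdot w_1^{-1}$ satisfies $\mathsf{Lev}_{L'}\sqcap A\sqcap\mathsf{Ens}_{L,\bar w}$. Then $e\cdot w_i=d_1\cdot z_i=d_i$, that is, $\rho_L(e)=\bar d$.

Thus $\mathcal I$ is a model of $\mathcal O$ with an instance of $A_0$ on level $L_0$. It is finite if $\mathcal J$ is. ∎

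### A.3 Completeness

We prove the "only if" directions of Lemma 2. Let $\mathcal I$ be a model of $\mathcal O$ with an instance of $A_0$ on level $L_0$.

For each level $L$, let $B_L$ be the bipartite graph that links the objects on $L$ to their owners. Its degrees are at most $k_L$ on one side, by $(*)$, and at most $m_L$ on the other. Lemma 1 gives an addressing of $B_L$ over $\Pi_L$. Let $\Pi_L$ fix all objects outside $B_L$, so that $\mathbb F(\Pi)$ acts on the set of all objects. The graphs $B_L$ have disjoint edge sets, and we write $\alpha$ for all their addressings.

Call $d,d'$ *mates* if they occur in a common ensemble $\rho_L(e)$, where $d=d'$ is allowed. For mates, put

$$\delta(d,d')=\alpha(d,e)\,\alpha(e,d')\in W_{2t}.$$

By (A1) and (A2), this does not depend on $e$. Moreover, $d\cdot\delta(d,d')=d'$ and $\delta(d',d)=\delta(d,d')^{-1}$.

Define $\mathcal J$ on the set of all objects. The roles in $\Pi$ are given by the action, and $\mathsf{any}$ is the full relation. The concept names of $\mathcal O$ are inherited, and $\mathsf{Lev}_L^{\mathcal J}=\Delta^{\mathcal I_L}$. The remaining symbols are interpreted as follows:

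- $r^{\mathcal J}$ consists of the $r$-edges of $\mathcal I$ whose endpoints are not mates;
- $\mathsf{Edge}_{R,w}$ holds at $d$ iff $d$ has an $R$-successor $d'$ in $\mathcal I$ that is a mate with $\delta(d,d')=w$;
- $\mathsf{Ens}_{L,\bar w}$ holds at $e$ iff $\rho_L(e)=(d_1,\dots,d_n)$ and $\bar w=(\alpha(e,d_1),\dots,\alpha(e,d_n))$;
- $\mathsf{Own}_{L,w}$ holds at $d$ iff $d$ has an owner $e$ on level $L$ with $\alpha(d,e)=w$.

Parts 1–4 follow from these definitions, (A1), $(*)$ and the RIs. Every edge of $\mathcal I$ is represented by one of the first two items, and they represent only edges of $\mathcal I$. This gives Part 5. If $\rho_L(e)=\bar d$ and $w_i=\alpha(e,d_i)$, then

$$\delta(d_i,d_j)=w_i^{-1}w_j,\tag{4}$$

which gives Part 6.

For Part 7, consider $L'{:}A\ \underline{\mathsf{abstracts}}\ L{:}q$ and a placement $(P,h)$. Take a homomorphism from the decorated tree to $\mathcal J$ that maps $h(x_i)$ to $d_i$, with $d_1$ on level $L$.

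If an atom $r(x_i,x_j)$ has type (i) with word $w$, then $d_j=d_i\cdot w$ and $\mathsf{Edge}_{r,w}$ holds at $d_i$. So $(d_i,d_j)$ is an $r$-edge between mates, and $\delta(d_i,d_j)=w$. If the atom has type (ii), then $(d_i,d_j)$ is an $S$-edge between non-mates, for some $S\sqsubseteq_L^*r$.

Since $q$ is connected, all $d_i$ are on level $L$, and hence $\bar d\in q(\mathcal I_L)$. Therefore $\bar d=\rho_L(e)$ for some $e\in A^{\mathcal I_{L'}}$. All $d_i$ are then mates, so no atom has type (ii).

Put $w_i=\alpha(e,d_i)$. For every atom $r(x_i,x_j)$, Equation (4) gives

$$z_i^{-1}z_j=\delta(d_i,d_j)=w_i^{-1}w_j,$$

that is, $w_iz_i^{-1}=w_jz_j^{-1}$. As $q$ is connected and $z_1=1$, we get $w_i=w_1z_i$ for all $i$. Finally, $d_1\cdot w_1^{-1}=e$ satisfies $\mathsf{Lev}_{L'}\sqcap A\sqcap\mathsf{Ens}_{L,\bar w}$, as Part 7 requires.

So $\mathcal J$ is a model of $\mathcal O^\dagger$ with the same objects as $\mathcal I$, and it has an instance of $A_0\sqcap\mathsf{Lev}_{L_0}$. ∎

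## B Proofs for Section 5

### B.1 Proof of Lemma 3

We use deterministic two-counter machines that start in a state $\sigma_0$ with both counters zero. They have two halting states, $\sigma_{\mathrm{acc}}$ and $\sigma_{\mathrm{rej}}$. Such machines simulate Turing machines (Minsky 1967). Hence no decidable set contains all accepting machines and no rejecting machine.

Fix a vertex $o$ of $\mathcal T$, and write $(i_1,i_2)$ for $o+i_1\lambda_1+i_2\lambda_2$. For each $\lambda\in\{\pm\lambda_1,\pm\lambda_2\}$, fix a walk $u_0,\dots,u_j$ from $o$ to $o+\lambda$ and put

$$[\lambda]C=P_{u_0}\sqcap\exists r.(P_{u_1}\sqcap\cdots\exists r.(P_{u_j}\sqcap C)\cdots).$$

Given a machine $M$, we represent counter values $i_1,i_2$ by the vertex $(i_1,i_2)$. We use fresh concept names $S$, $A_\sigma$ for states $\sigma$, and $\mathsf{Zero}_c,\mathsf{Pos}_c$ for counters $c\in\{1,2\}$. Add the following CIs on level $L$:

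$$
\begin{gathered}
S\sqsubseteq P_o\sqcap A_{\sigma_0}\sqcap\mathsf{Zero}_1\sqcap\mathsf{Zero}_2\qquad A_{\sigma_{\mathrm{rej}}}\sqsubseteq\mathsf{Bad}\\
[\pm\lambda_{3-c}]\mathsf{Zero}_c\sqsubseteq\mathsf{Zero}_c\qquad[\pm\lambda_{3-c}]\mathsf{Pos}_c\sqsubseteq\mathsf{Pos}_c.
\end{gathered}
$$

If state $\sigma$ increments counter $c$ and moves to $\sigma'$, add

$$[-\lambda_c]A_\sigma\sqsubseteq A_{\sigma'}\sqcap\mathsf{Pos}_c.$$

If $\sigma$ moves to $\sigma'$ when counter $c$ is zero, and otherwise decrements it and moves to $\sigma''$, add

$$A_\sigma\sqcap\mathsf{Zero}_c\sqsubseteq A_{\sigma'}\qquad[\lambda_c](A_\sigma\sqcap\mathsf{Pos}_c)\sqsubseteq A_{\sigma''}.$$

*If $M$ accepts, then $S$ is finitely $L$-satisfiable.* Let $n$ exceed all counter values in the run, and take the model given by (E4) for $\mathcal T_n$. The instances of $P_o$ are the points $(i_1,i_2)$ with $0\le i_1,i_2<n$. Distinct neighbors of a vertex have distinct labels $P_v$. So $[\lambda]C$ holds exactly at those points whose translate by $\lambda$ is in $C$.

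Put $S$ at $(0,0)$. Put $\mathsf{Zero}_c$ at the points with $i_c=0$, and $\mathsf{Pos}_c$ at the other points. Put $A_\sigma$ at $(i_1,i_2)$ iff the run visits the configuration $(\sigma,i_1,i_2)$. No step of the run wraps around the torus, so all added CIs hold.

*If $M$ rejects, then $S$ is not $L$-satisfiable.* Suppose that $d$ is an instance of $S$ on level $L$ of a model. By (E1), every walk in $\mathcal T$ that starts at $o$ determines a unique $r$-walk from $d$ with the corresponding labels.

By (E1) and (E2), going back and forth along an edge returns to the same object, and so does going around a face. The plane is simply connected, so any two walks with the same endpoints differ by insertions and deletions of such detours. The final object thus depends only on the final vertex $v$. Call it $f(v)$. Then $f(o)=d$, each $f(v)$ satisfies $P_v$, and $(f(u),f(v))$ is an $r$-edge for all adjacent $u,v$.

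Consequently, $\mathsf{Zero}_c$ holds at $f(i_1,i_2)$ whenever $i_c=0$. Induction on the run shows that, when it visits $(\sigma,i_1,i_2)$, the object $f(i_1,i_2)$ satisfies $A_\sigma$. For a decrement, note that a counter with positive value $i_c$ was incremented to that value earlier. That step produced $\mathsf{Pos}_c$, which spreads along the whole line with this $c$-th coordinate. Hence some $f(i_1,i_2)$ satisfies $\mathsf{Bad}$, contrary to (E3).

A decision procedure for either satisfiability problem would thus separate accepting from rejecting machines. ∎

### B.2 Proof of Lemma 4

Fix a face $F$ of color $c$, and consider a model of $\mathcal O_{\mathrm{ca}}$ or $\mathcal O_{\mathrm{ra}}$. An *$F$-answer* is an answer on level $L$ to some path query of $F$. We use the following extension property.

**(X)** Let $\{v_i,v_j\}$ be a side of $F$, let $d$ satisfy $P_{v_i}$, and let $d'$ be an $r$-successor of $d$ in $P_{v_j}$. Then some $F$-answer has $d$ and $d'$ in positions $i$ and $j$.

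To see this, omit a different side, direct all atoms away from $x_i$, and extend the match using (1). By (1) and (X), every instance of $P_{v_i}$ occurs in position $i$ of an $F$-answer. So (E1) and (E2) follow once we show the following for all $F$.

**(C)** If $\bar d$ is an $F$-answer and $\{v_i,v_j\}$ is a side of $F$, then every $r$-successor of $d_i$ in $P_{v_j}$ equals $d_j$.

Such a successor exists by (1), so (C) also implies that $(d_i,d_j)$ is an $r$-edge.

*(E1) and (E2) for $\mathcal O_{\mathrm{ca}}$.* Every $F$-answer is the ensemble of an object on $L_c$. By $(*)$, two $F$-answers that share an object are equal. Together with (X), this gives (C).

*(E1) and (E2) for $\mathcal O_{\mathrm{ra}}$.* For every $F$-answer $\bar d$, both $(d_1,d_2)$ and $(d_3,d_4)$ are ensembles of objects on $L_c$. By $(*)$, two $F$-answers that agree at one end of a horizontal side also agree at the other end. With (X), this gives (C) for the horizontal sides.

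Every $F$-answer $\bar d$ has an $r$-edge, in some direction, along at least one vertical side. Let $\{v_i,v_j\}$ be the other vertical side, in either order, and let $d'$ be an $r$-successor of $d_i$ in $P_{v_j}$. Replacing $d_j$ by $d'$ gives an answer to a path query that omits the horizontal side at $v_j$. It agrees with $\bar d$ at the other end of that side, so $d'=d_j$.

This proves (C) for that vertical side. In particular, $\bar d$ has an $r$-edge along it, and we can repeat the argument with the two vertical sides exchanged.

*(E1) and (E2) for $\mathcal O_{\mathrm{rr}}$.* Let $u,v$ be adjacent, and let an instance $d$ of $P_u$ have $r$-successors $d',d''$ in $P_v$. On level $M_{uv}$, these three objects refine into single objects $a,a',a''$, with $r$-edges $(a,a')$ and $(a,a'')$. Both pairs are ensembles of objects on $N_{uv}$, so $a'=a''$ by $(*)$. Now $d'$ and $d''$ both own $a'$, and $(*)$ gives $d'=d''$. With (1), this proves (E1).

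For (E2), let $z$ be a vertex of $F$, let $d$ satisfy $P_z$, and let $uv$ be the horizontal side of $F$ that contains $z$. By (1), one of the two abstractions for $U_{uv}$ applies. It gives an instance of $U_{uv}$ whose ensemble has $d$ in the position of $z$. This instance has an $s$-successor in $U_{u'v'}$, and the role refinement provides the required copy of $F$.

*(E3).* In all three constructions, every vertex lies on a face of color $1$. By the arguments above, every instance of a concept $P_v$ therefore lies in an ensemble of length at least two whose owner is on $L_1$. If it also satisfied $\mathsf{Bad}$, it would form an ensemble of length one whose owner is on $L_1$. For $\mathcal O_{\mathrm{ra}}$, this uses that it has an $r$-successor. The two owners would be distinct, contradicting $(*)$.

*(E4).* Put $\mathcal T_n$ on level $L$. Distinct neighbors of a vertex have distinct labels. So every answer to a path query of $F$ is the vertex tuple of a $\Lambda$-translate of $F$, and likewise for the CQs that describe a single edge. The statements about $\mathsf{Bad}$ hold vacuously. We define the other levels as follows, taking all faces and edges modulo $n\Lambda$.

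- For $\mathcal O_{\mathrm{ca}}$, let $L_c$ consist of the faces of color $c$, each refining into its vertex tuple. Every vertex lies on exactly one of them.
- For $\mathcal O_{\mathrm{ra}}$ and $\mathcal O_{\mathrm{rr}}$, let $L_c$ consist of the horizontal edges of color $c$, each refining into its endpoints from left to right. Every vertex lies on exactly one of them. Let $s$ relate the two horizontal sides of each face, in both directions.
- For $\mathcal O_{\mathrm{rr}}$, let $U_{uv}$ consist of the $\Lambda$-translates of $uv$. The edges directly above and below a horizontal edge satisfy different concepts of this kind, so the refinements into $L$ hold.
- For $\mathcal O_{\mathrm{rr}}$, let $M_{uv}$ be a copy of the torus that keeps only the $r$-edges from $P_u$ to $P_v$, and let each vertex refine into its copy. These edges are pairwise disjoint. Let $N_{uv}$ consist of them, each refining into its ordered pair of endpoints.

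In each case, we obtain a finite model. ∎
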